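# Limit Cycles of Day-to-Day Route Swapping and the Limits of a General Lyapunov Function for Stochastic User Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao et al. (2019) showed that, under separable link costs, Fisk's formulation is a Lyapunov function for a whole class of day-to-day dynamics for logit stochastic user equilibrium (SUE). This study examines how far their conclusion extends to nonseparable costs. We consider one origin–destination pair served by corridors with smooth monotone costs, each continued by $N$ alternatives of equal cost. Travelers swap only from paths of higher potential to paths of lower potential, with sensitivities that may depend on the flows. We prove that a smooth simple closed curve of positive corridor flows is traced exactly by a stable limit cycle of some such dynamic, for some $N$, if and only if the circulation of the costs along it is negative. Up to factors depending on the size and regularity of the curve and its costs, the least such $N$ is the noise level divided by the absolute circulation. The noise level above which all these dynamics converge is zero for symmetric costs, and has exact order $N$ for every asymmetric cost. In an example with $3+2K$ links, a one-way interaction of order $2^{-K}$ sustains a stable cycle at any fixed positive noise level, although no cycle exists without noise.

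**Keywords:** day-to-day • stochastic user equilibrium • asymmetric costs • limit cycle • Lyapunov function

## 1. Introduction

An equilibrium model predicts where traffic flows settle, and a day-to-day model examines whether travelers' adjustments lead there. Because the adjustment rule is seldom known, stability results that cover a whole class of rules are particularly useful. For deterministic user equilibrium (DUE), the rational behavior adjustment process of Yang and Zhang (2009) is such a class. Xiao et al. (2019) developed its counterpart for logit SUE. They defined the potential of a path as its cost plus the noise level times the logarithm of its flow. When link costs are separable, the objective function of Fisk (1980) decreases along any dynamic whose flow changes are negatively correlated with these potentials.

Merges and priority junctions make link costs nonseparable and often asymmetric. For monotone costs of this kind, convergence is known for particular rules, including the logit dynamic (Hofbauer and Sandholm 2007), the logit-based Smith dynamic (Smith and Watling 2016), and logit choice with exponential smoothing (Ye 2022). Hofbauer and Sandholm (2009) proved convergence of impartial pairwise comparison dynamics in monotone games, and Kara and Martins (2023) studied strategy-dependent revision rates. Hofbauer and Sandholm (2009) also constructed an excess payoff dynamic that cycles in a rock–paper–scissors game. The connection between improvement cycles and nonintegrability is older and comes from demand theory (Hurwicz and Richter 1979). These results do not say which oscillations can occur under a given, possibly very weak, asymmetry when every individual swap must lower the potential.

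The closest ideas come from thermodynamics. With fixed costs, such swaps correspond to the two-level thermalizations of Lostaglio and Korzekwa (2022). Czartowski et al. (2023) showed that an auxiliary system with $N$ states enlarges the set of states they can reach, with error $O(N^{-1/2})$ at infinite temperature. Son and Ng (2023) proved a general reachability result of this type, and Müller (2018) showed that suitable catalysts leave free energy as the only constraint on approximate transitions. In these studies the energy levels are given. In traffic assignment they are costs that move with the flows.

In this paper, we study networks with one origin–destination (OD) pair in which each of $m$ corridors is continued by $N$ alternatives of equal cost. The corridor costs are smooth and monotone, and the dynamics are logit-based Smith dynamics with positive, state-dependent sensitivities. Let $\theta$ be the noise level, and let $\Gamma=-\oint c^T dF$ be the cost saving along a smooth simple loop of positive corridor flows $F$. We obtain three results.

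1. If $N\Gamma/\theta$ exceeds a constant determined by $m$ and the regularity of the loop and its costs, then some dynamic of this class has a stable limit cycle that traces the loop exactly (Proposition 1).
2. No swapping process can keep following the loop unless $N\Gamma/\theta$ exceeds a positive constant determined by the same data and the length of the loop (Proposition 2). The order of the first result is therefore optimal.
3. The noise level above which all dynamics of the class converge is zero if the costs are symmetric. Otherwise it grows in proportion to $N$ (Proposition 3).

Since $N$ can be exponential in the number of links, an exponentially weak asymmetry can rule out a general Lyapunov function.

Section 2 defines the model. Section 3 constructs the limit cycles. Section 4 proves the matching bounds and gives an example in which the cycles are caused by the noise. Section 5 discusses the limitations of the results.

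## 2. The Stochastic Traffic Assignment Problem

Consider one OD pair with unit demand. A trip first uses one of $m\ge3$ corridors, which are the routes of an arbitrary upstream network. It then uses one of $N$ downstream alternatives. The alternatives have the same constant cost, which we set to zero. For example, $K$ consecutive pairs of identical uncongested links give $N=2^K$.

There are $n=mN$ paths $i=(r,k)$. Their flows lie in $\Omega=\{f>0:\sum_i f_i=1\}$, and the corridor flows are $F_r=\sum_k f_{rk}$. The corridor cost vector $c(F)$ is $C^\infty$ on a neighborhood of the unit simplex. It is *monotone* if $y^T\nabla c\,y\ge0$, and *symmetric* if $y^T\nabla c\,\tilde y=\tilde y^T\nabla c\,y$, at all points of the simplex and for all vectors $y,\tilde y$ whose entries sum to zero.

For a noise level $\theta>0$, the potential and the logit share of a path are

$$\mu_{rk}=c_r(F)+\theta\ln f_{rk},\qquad p_{rk}=\frac{e^{-c_r/\theta}}{N\sum_s e^{-c_s/\theta}}. \tag{1}$$

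Thus $\mu_i-\mu_j=\theta\ln(f_i/p_i)-\theta\ln(f_j/p_j)$. SUE is the condition $f=p$, or equivalently that all potentials agree. It exists by Brouwer's theorem. For monotone costs it is unique, because $\mu$ is then strictly monotone. We write $e_i$ for a unit vector, $[x]_+=\max\{x,0\}$, and $\Delta=\max_{F,r,s}|c_r(F)-c_s(F)|$.

**Definition 1.** A *swapping trajectory* is a locally Lipschitz curve $f:[0,\infty)\to\Omega$ such that, almost everywhere,

$$\dot f=\sum_{i,j}q_{ij}(e_j-e_i),\qquad q_{ij}\ge0,\qquad q_{ij}>0\text{ only if }\mu_i>\mu_j, \tag{2}$$

with measurable rates $q_{ij}(t)$. A *generalized Smith dynamic* is the system (2) with

$$q_{ij}=\alpha_{ij}(f)\,f_i\,[\mu_i-\mu_j]_+, \tag{3}$$

where the sensitivities $\alpha_{ij}$ are locally Lipschitz on $\Omega$ and lie between two positive constants.

Equal constant sensitivities give the logit-based Smith dynamic. The next lemma shows that every dynamic (3) belongs to the framework of Xiao et al. (2019).

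**Lemma 1.** *Every solution of a generalized Smith dynamic exists for all $t\ge0$ and stays in a compact subset of $\Omega$. The fixed points are the SUE, and $\mu^T\dot f<0$ elsewhere. If $c$ is monotone and symmetric, every solution converges to SUE.*

**Proof.** Let path $i$ have the smallest flow. Its outflow is at most $\alpha_{\max}n\Delta f_i$. Some path has flow at least $1/n$, so the inflow of $i$ is at least $(\alpha_{\min}/n)[\theta\ln(1/(nf_i))-\Delta]_+$. The smallest flow therefore increases whenever it is below a fixed positive level.

The second statement follows from $\mu^T\dot f=-\sum_{i,j}\alpha_{ij}f_i[\mu_i-\mu_j]_+^2$. For symmetric costs, Fisk's function $G=\int^F c^TdF+\theta\sum_i f_i\ln f_i$ is well defined and satisfies $\dot G=\mu^T\dot f$. LaSalle's principle gives convergence. □

**Definition 2.** A *loop* is a $C^\infty$ function $F(t)$ of period one, with values in the interior of the simplex, that is injective on $[0,1)$ and has $\dot F\ne0$. Writing $c_r(t)=c_r(F(t))$, we define its *saving* and its *length* by

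$$\Gamma=-\int_0^1c^T\dot F\,dt,\qquad \ell=\int_0^1\|\dot F\|_1\,dt. \tag{4}$$

The loop is *$M$-regular* if $F_r\ge1/M$, and if the functions $F_r(t)$ and $(c_r(t)-c_s(t))/\theta$ and their first two derivatives are bounded by $M$ in absolute value.

Every loop is $M$-regular for some $M$, and necessarily $M\ge m$. Below, $C$ denotes positive constants that depend only on $m$ and $M$. In particular, they do not depend on $N$ or $\Gamma$.

## 3. Existence of Limit Cycles

Each swap loses the potential difference between its two paths, and over a cycle these losses must be covered by $\Gamma$. We spread the flows within each corridor over many levels, so that a traveler can always move to a path of only slightly lower potential. Throughout this section, $F$ is an $M$-regular loop with $\Gamma>0$, and corridor $m+1$ means corridor $1$.

### 3.1. A Periodic Swapping Plan

A flow $\kappa=1/(2M)$ stays permanently in each corridor. The remaining travelers circulate through corridors $1,2,\dots,m,1$. Put

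$$S_r(t)=\sum_{s\le r}(F_s(t)-\kappa),\qquad M_1=\lceil6mM\rceil,\qquad \omega=\frac{\sqrt2}{M_1}.$$

Here $S_0=0$, and $S_m=1-m\kappa\ge1/2$ is constant. Define

$$v=\frac{S_m}{\omega},\qquad \tau_r(t)=t-\frac{S_r(t)}{v},\qquad \eta=\frac{\Gamma}{mv\theta}. \tag{5}$$

Since $v\ge2mM\ge2|\dot S_r|$, we have $1/2\le\dot\tau_r\le3/2$. Also $\tau_r(t+1)=\tau_r(t)+1$, $\tau_0(t)=t$, and $\tau_m(t)=t-\omega$.

We label a circulating traveler by the time of his or her last entry into corridor 1. Labels have density $v$, and those between $\tau_r(t)$ and $\tau_{r-1}(t)$ are in corridor $r$ at time $t$. The following lemma distributes the saving evenly, so that each switch receives the margin $\theta\eta$.

**Lemma 2.** *There are continuous functions $b_1,\dots,b_m$ of period one, with $|b_r|\le B=B(m,M)$, such that*

$$b_{r+1}(\tau_r(t))-b_r(\tau_r(t))=\frac{c_r(t)-c_{r+1}(t)}{\theta}-\eta,\qquad r=1,\dots,m, \tag{6}$$

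*where $b_{m+1}(\tau)=b_1(\tau+\omega)$.*

**Proof.** Define $\gamma_r$ by $\gamma_r(\tau_r(t))=(c_r(t)-c_{r+1}(t))/\theta$. It has period one, and it and its first two derivatives are bounded by $C$. We have $\sum_r(c_r-c_{r+1})=0$ and, by summation by parts, $\sum_r(c_r-c_{r+1})\dot S_r=c^T\dot F$. Therefore

$$\int_0^1\sum_r\gamma_r\,d\tau=\frac1\theta\int_0^1\sum_r(c_r-c_{r+1})\Big(1-\frac{\dot S_r}{v}\Big)dt=\frac{\Gamma}{v\theta}=m\eta.$$

Hence $\eta\le M$, and $\gamma=\sum_r(\gamma_r-\eta)$ has mean zero. By the Cauchy–Schwarz inequality and Parseval's identity for $\gamma''$, its Fourier coefficients satisfy $\sum_l|l||\hat\gamma_l|\le C$.

For an integer $l\neq0$, the distance from $l\sqrt2$ to the integers is at least $1/(4|l|)$, because $|2l^2-k^2|\ge1$ for every integer $k$. The distance from $l\omega$ to the integers is thus at least $1/(4M_1|l|)$. It follows that $|e^{2\pi\mathrm{i}l\omega}-1|\ge1/(M_1|l|)$, and the series

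$$b_1(\tau)=\sum_{l\ne0}\frac{\hat\gamma_l\,e^{2\pi\mathrm{i}l\tau}}{e^{2\pi\mathrm{i}l\omega}-1}$$

converges uniformly to a real function bounded by $C$. It satisfies $b_1(\tau+\omega)-b_1(\tau)=\gamma(\tau)$. Setting $b_{r+1}=b_r+\gamma_r-\eta$ proves the lemma. □

### 3.2. From the Plan to Path Flows

We next construct a profile $H_r(x,t)$. It represents the fraction of the paths in corridor $r$ whose flow exceeds $x/N$. As in Rosenthal (1973), one may picture the travelers of a path as stacked, with $x$ measuring the height in the stack. Let

$$\varrho_r(t)=\exp\Big(\frac{c_r(t)-c_{r+1}(t)}{\theta}-\eta\Big). \tag{7}$$

**Lemma 3.** *There are bounded intervals $I_r=(x_r^-,x_r^+)$ with $x_r^-\ge1/C$, and continuous functions $H_r,\iota_r,o_r\ge0$ of $(x,t)$ with period one in $t$, that have the following properties.*

*(a) $H_r=1$ for $0\le x\le x_r^-$ and $H_r=0$ for $x\ge x_r^+$. On $I_r$, the function $H_r$ is Lipschitz in $x$ with slope at most $-1/C$. Moreover, $\int_0^\infty H_r\,dx=F_r$.*

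*(b) $\partial_tH_r=\iota_r-o_r$. The densities $\iota_r$ and $o_r$ vanish outside $I_r$, and $\int o_r\,dx>0$. The density $\iota_{r+1}(\cdot,t)$ is the image of $o_r(\cdot,t)$ under $x\mapsto\varrho_r(t)x$.*

*(c) For every $x\in I_r$, there is a time at which $o_r(x,t)>0$.*

**Proof.** Put $a=\kappa e^{-B}/2$. Choose $L=L(m,M)\ge3\kappa e^B$ so large that

$$\frac{2e^{2B}}{a(L-a)}\le\frac1{2\kappa}.$$

Let $h$ be the triangular probability density on $[a,L]$ with mode $2a$, and let $h_b(x)=e^{-b}h(e^{-b}x)$. For $|b|\le B$, the slope of $h_b$ is at most $1/(2\kappa)$ for $x<\kappa$, and is nonpositive for $x>\kappa$. The same bounds hold for

$$A_r(x,t)=v\int_{\tau_r(t)}^{\tau_{r-1}(t)}h_{b_r(\tau)}(x)\,d\tau, \tag{8}$$

which is a mixture of such densities with total weight $F_r-\kappa\le1$. It vanishes outside the interval $I_r$ with endpoints

$$x_r^-=ae^{\min b_r}\in[ae^{-B},\kappa/2],\qquad x_r^+=Le^{\max b_r}\in[3\kappa,Le^B].$$

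Put $\lambda_r=(\kappa-x_r^-)/(x_r^+-\kappa)\le1/2$. Let $Y_r$ be a random variable that is uniform on $I_r$ with probability $\lambda_r$, and uniform on $(x_r^-,\kappa)$ otherwise. Its mean is $\kappa$. Define

$$H_r(x,t)=\Pr(Y_r>x)+A_r(x,t).$$

The second component of $Y_r$ contributes a density of at least $1/(2\kappa)$ on $(x_r^-,\kappa)$, which offsets any positive slope of $A_r$. The first contributes at least $\kappa/(2L^2e^{2B})$ throughout $I_r$. This proves (a).

Differentiating (8) gives $\partial_tH_r=\iota_r-o_r$, where

$$\iota_r=v\dot\tau_{r-1}\,h_{b_r(\tau_{r-1})},\qquad o_r=v\dot\tau_r\,h_{b_r(\tau_r)}.$$

The image of $h_b$ under multiplication by $e^d$ is $h_{b+d}$, so (6) proves (b). For $r=m$, we use $\dot\tau_m=\dot\tau_0$ and $b_{m+1}(\tau_m)=b_1(\tau_0)$.

Finally, $b_r$ is continuous, so $I_r$ is the union over $\tau$ of the intervals $(ae^{b_r(\tau)},Le^{b_r(\tau)})$. This proves (c). □

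We call the paths $(r,k)$ and $(r,k\pm1)$ *neighbors*.

**Lemma 4.** *There is a constant $C_1=C_1(m,M)$ such that, if $N\Gamma\ge C_1\theta$, a $C^1$ swapping trajectory of period one has corridor flows $F(t)$. Its rates are continuous, and they carry a positive total flow from corridor $r$ to corridor $r+1$ at every time. In addition:*

*(a) If $q_{ij}(t)>0$, then $\mu_i-\mu_{j'}\ge\theta\eta/4$ for $j'=j$ and for every neighbor $j'$ of $j$.*

*(b) Every path receives flow at some time.*

**Proof.** Cut the profile into $N$ layers by setting

$$f_{rk}(t)=\int_0^\infty\min\Big\{\frac1N,\Big[H_r(x,t)-\frac{k-1}N\Big]_+\Big\}dx,\qquad J_{rk}(t)=\Big\{x:\frac{k-1}N<H_r(x,t)<\frac kN\Big\}.$$

Then $\sum_kf_{rk}=F_r$. The intervals $J_{rk}$ partition $I_r$ apart from finitely many points, and their endpoints move continuously.

The number $Nf_{rk}$ is the average of the inverse of $H_r(\cdot,t)$ over $((k-1)/N,k/N)$, so it belongs to $J_{rk}$. By Lemma 3(a), $\ln x$ varies by at most $\epsilon_N=C/N$ on each $J_{rk}$.

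Dominated convergence gives $\dot f_{rk}=\int_{J_{rk}}(\iota_r-o_r)\,dx$. By Lemma 3(b), this is the flow equation in (2) with the continuous rates

$$q_{(r,k),(r+1,l)}=\int_{\{x\in J_{rk}:\ \varrho_rx\in J_{r+1,l}\}}o_r(x,t)\,dx \tag{9}$$

and all other rates zero.

If the rate (9) is positive, its domain of integration is nonempty. Hence $\ln(f_{rk}/f_{r+1,l})\ge-\ln\varrho_r-2\epsilon_N$, and (7) yields

$$\mu_{rk}-\mu_{r+1,l}\ge\theta(\eta-2\epsilon_N).$$

Replacing $l$ by $l\pm1$ lowers this bound by $\theta\epsilon_N$. By (5), a sufficiently large $C_1$ ensures $\epsilon_N\le\eta/4$. It also ensures $N\ge2$, because $\eta\le M$. This proves (a), and thus all of (2).

Suppose that path $(r,k)$ never receives flow. Its flow is then periodic and nonincreasing, so it is constant and the path never sends flow either. But the constant $x=Nf_{rk}$ lies in $J_{rk}(t)$ for all $t$. By Lemma 3(c), the outflow $\int_{J_{rk}}o_r\,dx$ is positive at some time. This contradiction proves (b). □

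### 3.3. Stability of the Cycle

In a dynamic (3), every pair of paths with unequal potentials exchanges flow. We make room for these additional swaps without changing the corridor flows. Call a velocity *connected* at $f$ if it is a positive combination of vectors $e_j-e_i$ with $\mu_i(f)>\mu_j(f)$, and the pairs used form a connected undirected graph on all the paths.

**Lemma 5.** *If $N\Gamma\ge C_1\theta$, there is a $C^1$ curve in $\Omega$ of period one whose corridor flows are $F(t)$ and whose velocity is always connected.*

**Proof.** Start with the trajectory $f$ of Lemma 4. Paths in the same corridor have distinct flows. We can therefore choose $0<\delta<\theta\eta/4$ such that $\max_i\mu_i-\min_i\mu_i>2\delta$ at all times. Let

$$y_0(t)=\sum_{i,j}[\mu_i-\mu_j-\delta]_+(e_j-e_i).$$

Its graph is connected. Indeed, a path of highest potential is joined to one of lowest potential, and every other path is joined to one of these two.

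Let $y_r(t)$ be the part of $\dot f$ that comes from the swaps from corridor $r$ to corridor $r+1$. For $r=1,\dots,m-1$, the corridor totals of these vectors form a basis of the zero-sum subspace of $\mathbb R^m$. Hence there are continuous periodic functions $\psi_r$ for which $\bar y=y_0+\sum_{r<m}\psi_ry_r$ has zero total in each corridor.

It follows that $-\int_0^1\bar y\,dt$ is a nonnegative combination of the vectors $e_{j'}-e_j$, where $j$ and $j'$ are neighbors. For each term of this combination, use Lemma 4(b) to choose a path $i$ and an open time interval on which $q_{ij}>0$. Add to $\bar y$ the term

$$\psi(t)\big[(e_{j'}-e_i)-(e_j-e_i)\big].$$

Here $\psi\ge0$ is continuous, has compact support in that interval (repeated periodically), and integrates over a period to the required coefficient. The resulting function $y$ is continuous and periodic, with mean zero and zero corridor totals.

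Consider $f+\epsilon\int_0^ty$, which is periodic and has corridor flows $F$. For small $\epsilon>0$, the rates $q_{ij}$ absorb all the negative coefficients in its velocity $\dot f+\epsilon y$, uniformly in $t$. By Lemma 4(a) and the definition of $y_0$, every pair used has a potential difference of at least $\delta$ at $f(t)$. These differences remain positive on the perturbed curve when $\epsilon$ is small. The term $\epsilon y_0$ makes the velocity connected. □

**Proposition 1.** *Let $F$ be an $M$-regular loop with $N\Gamma\ge C_1(m,M)\,\theta$. Then some generalized Smith dynamic has an asymptotically stable periodic orbit whose corridor flows are exactly $F(t)$. All its sensitivities can be taken equal to one outside an arbitrarily small neighborhood of the orbit.*

**Proof.** Let $\mathcal K(f)$ be the cone generated by the vectors $e_j-e_i$ with $\mu_i(f)>\mu_j(f)$. We regard it as a subset of the zero-sum subspace $\mathcal T$ of $\mathbb R^n$. The edges of a connected graph span $\mathcal T$, so a connected velocity lies in the interior of $\mathcal K(f)$. Since $\mathcal K(\tilde f)\supseteq\mathcal K(f)$ for $\tilde f$ near $f$, the condition $y\in\operatorname{int}\mathcal K(f)$ is open in $(f,y)$.

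Take the curve of Lemma 5 and mollify the functions $f_{rk}-F_r/N$. This gives a $C^\infty$ periodic curve $\phi$ with corridor flows $F$ and with $\dot\phi\in\operatorname{int}\mathcal K(\phi)$. It is embedded because $F$ is.

In a tubular neighborhood of $\phi$, let $\phi(t(f))$ be the point of the curve nearest to $f$. Define

$$X(f)=\dot\phi(t(f))-\big(f-\phi(t(f))\big).$$

The curve $\phi$ is a solution of $\dot f=X(f)$. Along nearby solutions, the distance to the curve decays as $e^{-t}$, because $f-\phi(t(f))$ is orthogonal to $\dot\phi(t(f))$.

It remains to write $X$ in the form (3). Define the linear map

$$\mathcal B(f)\alpha=\sum_{i,j}\alpha_{ij}f_i[\mu_i-\mu_j]_+(e_j-e_i).$$

At a point $f^0$ of the curve, $\mathcal B(f^0)$ maps onto $\mathcal T$. An interior point of a finitely generated cone is a strictly positive combination of all its generators. Hence $X(f^0)=\mathcal B(f^0)\alpha^0$ for some $\alpha^0>0$. With $\mathcal B^+$ denoting the pseudoinverse, the function

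$$\alpha(f)=\alpha^0+\mathcal B(f)^+\big(X(f)-\mathcal B(f)\alpha^0\big)$$

is Lipschitz and positive near $f^0$, and satisfies $\mathcal B(f)\alpha(f)=X(f)$.

Cover the curve by finitely many small neighborhoods of this kind, and use $\alpha\equiv1$ on the complement of the curve. Combine these functions by a smooth partition of unity. The resulting sensitivities satisfy Definition 1. Since $\mathcal B(f)\alpha$ is linear in $\alpha$, the dynamic equals $X$ near the curve. □

### 3.4. Analogy to Thermodynamics

Xiao et al. (2019) interpreted $\mu$ as a chemical potential and Fisk's function as a Gibbs free energy. Asymmetric costs add a source of work. Along any swapping trajectory, the rate of dissipation is

$$D(t):=\sum_{i,j}q_{ij}(\mu_i-\mu_j)=-c^T\dot F-\theta\frac{d}{dt}\sum_if_i\ln f_i. \tag{10}$$

Over one period of a cycle, the dissipation therefore equals $\Gamma$.

The construction above works like a countercurrent exchanger, which transfers heat across many small temperature differences. The downstream alternatives play the part of the auxiliary system of Czartowski et al. (2023). For processes made of $N$ equilibration steps, Nulton et al. (1985) found a minimal dissipation of order $1/N$. In our setting the number of swaps is unlimited, and only the number of paths is fixed. The next section shows that the order $1/N$ still cannot be improved.

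## 4. The Number of Paths and the Critical Noise Level

We use the following observation about weighted ranks.

**Lemma 6.** *Let $Z\in\mathbb R^n$. Let $\chi$ be an antisymmetric matrix with entries in $[-1,1]$ such that $\chi_{ij}=1$ whenever $Z_i>Z_j$. Let $p$ be a probability vector, and put $w_i=\sum_k\chi_{ik}p_k$. Then $|w_i|\le1$, and $Z_i>Z_j$ implies $w_i-w_j\ge p_i+p_j$.*

**Proof.** The first bound is immediate. Suppose that $Z_i>Z_j$. For each $k$, either $Z_k<Z_i$ and $\chi_{ik}=1$, or $Z_k>Z_j$ and $\chi_{jk}=-1$. Thus $\chi_{ik}-\chi_{jk}\ge0$. This difference equals one for $k=i$ and for $k=j$. □

### 4.1. A Lower Bound on the Number of Paths

**Proposition 2.** *Let $c$ be monotone and let $F$ be an $M$-regular loop. If a swapping trajectory has corridor flows $F(t)$ for all $t\ge0$, then*

$$N\Gamma\ge\frac{\theta\,\ell^4}{C_2(m,M)}. \tag{11}$$

The path flows need not be periodic. The proof groups paths of nearly equal potential by a fusion penalty, a device from convex clustering (Hocking et al. 2011). Swaps between groups are dissipative, and swaps within groups cannot drive the loop.

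**Proof.** *Step 1: Grouping the paths.* Fix $0<\delta\le1/2$, and let $p(t)$ be the logit shares (1). Let $Z(t)$ minimize the strictly convex function

$$\sum_i(p_iZ_i-f_i\ln Z_i)+\delta\sum_{i<j}p_ip_j|Z_i-Z_j|$$

over $Z>0$, and put $g_i=p_iZ_i$. The optimality conditions are

$$f_i=g_i(1+\delta w_i), \tag{12}$$

with $w$ as in Lemma 6. In particular, $g_i\le2f_i$ and $\|f-g\|_1\le2\delta$.

The minimizer is locally Lipschitz in $(f,p)$. Indeed, (12) confines it locally to a compact box on which the objective is strongly convex. A change in $(f,p)$ alters the objective by a function whose Lipschitz constant on that box is at most proportional to the change.

Call the level sets of $Z$ *blocks*. If $Z_i>Z_j$, then (12), Lemma 6, and the bound $p_i\ge e^{-M}/(mN)$ give

$$\mu_i-\mu_j\ge\theta\ln\frac{1+\delta w_i}{1+\delta w_j}\ge\frac{\theta\delta(p_i+p_j)}{1+\delta}\ge\frac{\theta\delta}{CN}.$$

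By (10), the total rate $Q_\times$ of the swaps between different blocks satisfies

$$Q_\times\le\frac{CN}{\theta\delta}D. \tag{13}$$

*Step 2: The motion of $g$.* For a block $U$, let $f(U)$ and $p(U)$ denote sums over $U$. Let $W_U$ be the total logit share of the lower blocks minus that of the higher blocks. Summing (12) over $U$ and using the antisymmetry of $\chi$, we obtain

$$g_i=\frac{p_i\,f(U)}{p(U)(1+\delta W_U)},\qquad i\in U. \tag{14}$$

There are finitely many ordered partitions into blocks. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. For almost every $t$, we may therefore differentiate (14) with the ordered partition held fixed.

Put $u_i=\dot p_i/p_i$, and let $\bar u_i$ be the $p$-weighted mean of $u$ over the block $U$ containing $i$. This is also the $g$-weighted mean. Then

$$\dot g_i=g_i(u_i-\bar u_i)+R_i,\qquad R_i=g_i\Big(\frac{\dot f(U)}{f(U)}-\frac{\delta\dot W_U}{1+\delta W_U}\Big).$$

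We have $\sum_U|\dot f(U)|\le2Q_\times$ and $|\dot W_U|\le\|\dot p\|_1\le C$. Hence $\|R\|_1\le4Q_\times+C\delta$.

*Step 3: A test vector.* For $i=(r,k)$, put $\zeta_i=\dot F_r/F_r$ and $\xi_i=2\zeta_i-u_i$. The entries of $\xi$ and $\dot\xi$ are bounded by $C$. Since $\sum_ig_iu_i(u_i-\bar u_i)=\sum_ig_i(u_i-\bar u_i)^2$, we have

$$\begin{aligned}\xi^T\dot g&=\sum_ig_i\big[2\zeta_i(u_i-\bar u_i)-(u_i-\bar u_i)^2\big]+\xi^TR\\&\le\sum_ig_i\zeta_i^2+\xi^TR\\&\le\sum_r\frac{\dot F_r^2}{F_r}+C(\delta+Q_\times).\end{aligned}\tag{15}$$

On the other hand, $u_{rk}$ equals $-\dot c_r/\theta$ plus a term common to all paths. Monotonicity gives $\dot c^T\dot F\ge0$, so

$$\xi^T\dot f=2\sum_r\frac{\dot F_r^2}{F_r}+\frac{\dot c^T\dot F}{\theta}\ge2\sum_r\frac{\dot F_r^2}{F_r}. \tag{16}$$

Integration by parts shows that the integrals of $\xi^T\dot f$ and $\xi^T\dot g$ over any one period differ by at most $C\delta$. Combining (13), (15), and (16) with the Cauchy–Schwarz inequality, we obtain on every period

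$$\ell^2\le\int\sum_r\frac{\dot F_r^2}{F_r}\,dt\le C\Big(\delta+\frac{N}{\theta\delta}\int D\,dt\Big).$$

Enlarge $C$ so that $C\ge\ell^2$, which is possible because $\ell\le mM$. Choosing $\delta=\ell^2/(2C)$ shows that the dissipation in each period is at least $\theta\ell^4/(4C^2N)$.

By (10), the dissipation in $T$ periods is at most $T\Gamma+\theta\ln n$. Dividing by $T$ and letting $T\to\infty$ proves (11). □

For monotone costs, Propositions 1 and 2 characterize the loops that can be sustained. A loop is traced by a stable limit cycle of a generalized Smith dynamic, for some $N$, if and only if $\Gamma>0$. In that case the least such $N$ lies between $\theta\ell^4/(C_2\Gamma)$ and $\lceil C_1\theta/\Gamma\rceil$.

### 4.2. A General Lyapunov Function for Large Noise

We now exclude all nonconvergent behavior when the noise is large enough. Let

$$\Lambda=\max_{F,r,s,r',s'}\big|(e_r-e_s)^T\nabla c(F)(e_{r'}-e_{s'})\big|,\qquad V(f)=\sum_{i<j}|f_ip_j-f_jp_i|. \tag{17}$$

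The function $V$ is the Gini index of the actual flows relative to the current logit shares. It vanishes exactly at SUE. With fixed costs, its decrease under swapping is the transfer principle of Dalton (1920). The next lemma accounts for the change in the costs, and requires neither symmetry nor monotonicity.

**Lemma 7.** *If $\theta>\Delta+\Lambda mN/4$, there is $\lambda>0$ such that every swapping trajectory satisfies $\dot V\le-\lambda\sum_{i,j}q_{ij}$ almost everywhere. Every solution of every generalized Smith dynamic then converges to an SUE.*

**Proof.** Put $Q=\sum_{i,j}q_{ij}$ and $\chi_{ij}=\operatorname{sign}(\mu_i-\mu_j)=\operatorname{sign}(f_ip_j-f_jp_i)$. Almost everywhere,

$$\dot V=\sum_i\dot f_i\sum_j\chi_{ij}p_j-\sum_i\dot p_i\sum_j\chi_{ij}f_j.$$

By Lemma 6, the first term is at most $-2Q\min_ip_i\le-2Qe^{-\Delta/\theta}/(mN)$.

The second term is at most $\|\dot p\|_1$ in absolute value. By (1), $\theta\|\dot p\|_1$ is the mean absolute deviation of the numbers $\dot c_r$ under the logit shares. This is at most half their range, and their range is at most $\Lambda Q$. Hence

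$$\dot V\le-\Big(\frac{2e^{-\Delta/\theta}}{mN}-\frac{\Lambda}{2\theta}\Big)Q.$$

The expression in parentheses is positive because $\theta e^{-\Delta/\theta}\ge\theta-\Delta>\Lambda mN/4$.

It follows that $\int_0^\infty Q\,dt<\infty$, so $f$ converges. For a generalized Smith dynamic, the limit lies in $\Omega$ by Lemma 1. The continuous function $Q(f)$ must vanish there, so the limit is an SUE. □

Define the *critical noise level* $\theta_N$ as the supremum of those $\theta$ for which some generalized Smith dynamic has a solution that does not converge to SUE. Set $\theta_N=0$ if there is no such $\theta$.

**Proposition 3.** *Let $c$ be monotone. If $c$ is symmetric, then $\theta_N=0$ for every $N$. Otherwise there is $\gamma_0>0$, depending on $c$, such that for all sufficiently large $N$,*

$$\gamma_0N\le\theta_N\le\Delta+\frac{\Lambda m}{4}N. \tag{18}$$

*In the asymmetric case, for every fixed $\theta>0$ and all sufficiently large $N$, some generalized Smith dynamic has a stable limit cycle. No function can then decrease strictly along all nonstationary solutions of all these dynamics.*

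**Proof.** The symmetric case is Lemma 1, and the upper bound is Lemma 7.

If $c$ is not symmetric, then $y^T\nabla c\,\tilde y\ne\tilde y^T\nabla c\,y$ at some interior point, for some zero-sum vectors $y,\tilde y$. By Green's theorem, a small ellipse around that point in the plane of $y$ and $\tilde y$ has nonzero saving. Orient it so that $\Gamma>0$. For each fixed $\theta$, Proposition 1 gives a stable limit cycle when $N$ is large.

The same loop is $M$-regular, with a single value of $M$, for all $\theta\ge1$. Once $N\ge C_1/\Gamma$, Proposition 1 therefore applies with $\theta=N\Gamma/C_1$. This proves (18) with $\gamma_0=\Gamma/C_1$. □

### 4.3. An Example of Noise-Induced Cycling

Let the corridors be three parallel links with costs

$$c_1=c_1^0(F_1)+\varepsilon F_2,\qquad c_2=c_2^0(F_2),\qquad c_3=c_3^0(F_3). \tag{19}$$

The functions $c_r^0$ are smooth with derivatives at least $\varepsilon_0>0$, and $0<\varepsilon<\varepsilon_0$. These costs are strongly monotone. The SUE is therefore unique, and the logit dynamic and the logit-based Smith dynamic converge to it by the results cited in Section 1.

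**Proposition 4.** *Consider the costs (19).*

*(a) Fix $\theta>0$ and any loop that runs counterclockwise in the $(F_1,F_2)$ plane. As $\varepsilon\to0$, the least $N$ for which it is traced by a stable limit cycle of a generalized Smith dynamic is $\Theta(1/\varepsilon)$. With $K$ pairs of downstream links, the least $K$ is $\log_2(1/\varepsilon)+O(1)$.*

*(b) If $\theta=0$, so that $\mu_{rk}=c_r$, then every swapping trajectory converges, for every $N$.*

**Proof.** The separable terms contribute nothing to (4). Hence $\Gamma=-\varepsilon\oint F_2\,dF_1$ is $\varepsilon$ times the enclosed area. One value of $M$ serves for all $\varepsilon<\varepsilon_0$, so (a) follows from Propositions 1 and 2.

For (b), let $V_0=\sum_{r<s}|c_r-c_s|$ and $w_r=\sum_s\operatorname{sign}(c_r-c_s)$. Then $\dot V_0=\sum_rw_r\dot c_r$ almost everywhere. With three corridors, $c_r>c_s$ implies $w_r\ge0\ge w_s$ and $w_r-w_s\ge2$. A unit swap from $r$ to $s$ therefore contributes at most $-2\varepsilon_0+2\varepsilon<0$ to $\dot V_0$. The total amount swapped is finite, and the flows converge. □

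The loop in (a) need not surround the equilibrium. Comparing (a) with (b) also shows that replacing costs by potentials, as Xiao et al. (2019) proposed in order to pass from DUE to SUE, need not preserve the convergence of a class of dynamics when costs are asymmetric.

The cycles also exist when every link is congested. Give the two links of each downstream pair the same smooth increasing cost function. Match each alternative with the one that uses the opposite link in every pair, and apply Lemma 5 to the $2^{K-1}$ matched couples. Split each flow equally between its two paths, and each swap equally among the four corresponding pairs of paths. Every downstream link then carries flow $1/2$, so all potential differences are preserved and the velocity remains connected. The rest of the proof of Proposition 1 uses only that $\mu$ is locally Lipschitz. Thus one additional pair of links suffices.

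## 5. Conclusion and Future Research

For the networks of Section 2 with monotone costs, this study identifies the limit of the general convergence result of Xiao et al. (2019). Even when every swap must lower the potential, convergence of all generalized Smith dynamics for every $N$ is equivalent to symmetry of the costs. Every loop with a positive saving can be traced by a stable cycle once $N$ is large enough. We determined the order of the number of paths that a given loop requires, and the order of the noise level that restores convergence. Above the explicit level in Lemma 7, a Gini index takes the place of Fisk's function.

Two limitations suggest further work. First, the sensitivities in Proposition 1 are designed for the given loop, and we do not bound the ratio of the largest to the smallest. The proposition shows what the swapping condition permits, and does not assert that such cycles are typical. Second, the constant in Proposition 2 depends on the regularity of the loop. At a fixed noise level, we have not excluded that increasingly irregular oscillations survive under an asymmetry much smaller than $1/N$.

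## References

Czartowski J, de Oliveira Junior A, Korzekwa K (2023) Thermal recall: Memory-assisted Markovian thermal processes. arXiv:2303.12840.

Dalton H (1920) The measurement of the inequality of incomes. *Econom. J.* 30:348–361.

Fisk C (1980) Some developments in equilibrium traffic assignment. *Transportation Res. Part B: Methodological* 14:243–255.

Hocking TD, Joulin A, Bach F, Vert JP (2011) Clusterpath: An algorithm for clustering using convex fusion penalties. *Proc. 28th Internat. Conf. Machine Learn.*

Hofbauer J, Sandholm WH (2007) Evolution in games with randomly disturbed payoffs. *J. Econom. Theory* 132:47–69.

Hofbauer J, Sandholm WH (2009) Stable games and their dynamics. *J. Econom. Theory* 144:1665–1693.

Hurwicz L, Richter MK (1979) Ville axioms and consumer theory. *Econometrica* 47:603–619.

Kara S, Martins NC (2023) Pairwise comparison evolutionary dynamics with strategy-dependent revision rates: Stability and δ-passivity. *IEEE Trans. Control Network Systems* 10.

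Lostaglio M, Korzekwa K (2022) Continuous thermomajorization and a complete set of laws for Markovian thermal processes. *Phys. Rev. A* 106:012426.

Müller MP (2018) Correlating thermal machines and the second law at the nanoscale. *Phys. Rev. X* 8:041051.

Nulton J, Salamon P, Andresen B, Anmin Q (1985) Quasistatic processes as step equilibrations. *J. Chem. Phys.* 83:334–338.

Rosenthal RW (1973) A class of games possessing pure-strategy Nash equilibria. *Internat. J. Game Theory* 2:65–67.

Smith MJ, Watling DP (2016) A route-swapping dynamical system and Lyapunov function for stochastic user equilibrium. *Transportation Res. Part B: Methodological* 85:132–141.

Son J, Ng NHY (2023) A hierarchy of thermal processes collapses under catalysis. arXiv:2303.13020.

Xiao F, Shen M, Xu Z, Li R, Yang H, Yin Y (2019) Day-to-day flow dynamics for stochastic user equilibrium and a general Lyapunov function. *Transportation Sci.*, https://doi.org/10.1287/trsc.2018.0853.

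Yang F, Zhang D (2009) Day-to-day stationary link flow pattern. *Transportation Res. Part B: Methodological* 43:119–126.

Ye H (2022) On stochastic-user-equilibrium-based day-to-day dynamics. *Transportation Sci.* 56:103–117.
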